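# An elementary proof of the limit theorems for continuous chain-ladder with paid data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the histogram estimator behind chain-ladder development factors is consistent and asymptotically normal in the paid-data model of Bischofberger, Hiabu and Isakson. We also treat their local constant and local linear density estimators. Each estimator is reduced to sample means, and Lindeberg's theorem is the only limit theorem needed. The results hold at every interior point and for all bandwidths with $h\to0$ and $nh\to\infty$. The original central limit theorems require a second moment of the payments and some changes to their formulas. We prove the corrected statements and show by example why the changes are needed.

## 1 Introduction

Chain-ladder turns a run-off triangle of payments into a reserve through one development factor for each delay. Models such as that of Mack (1993) describe these factors in terms of the aggregated cells. To understand what happens when the cells shrink, one needs a model for the individual claims.

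For claim counts, such a model was developed by Martínez-Miranda et al. (2013) and Hiabu et al. (2016). Hiabu (2017) identified the development factors with a histogram estimator of a hazard in reversed time. Bischofberger, Hiabu and Isakson (2019), henceforth BHI, extended the theory to payments. Their main result, Proposition 3.1, is a central limit theorem for the cost-weighted histogram, from which they deduce the consistency of chain-ladder. Their Propositions 4.1 and 4.2 are the counterparts for two density estimators.

The argument of BHI is the only one we know for these results. It constructs approximate compensators for a leave-one-out Aalen estimator. It then uses Rebolledo's martingale central limit theorem three times, together with Lenglart's inequality, uniform laws of large numbers and the functional delta method.

In this paper we prove all three results without these tools. The histogram is a ratio of two sample means, and the noise in its denominator is negligible. The density estimators also contain a weighted product-limit estimator. We compare this product, factor by factor, with the exponential of a sample mean. The total error is at most a constant times $n^{-1/2}\int_0^b x^{-1/2}\,dx$, so the small risk sets near the origin need no separate treatment in this comparison.

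The three central limit theorems are not correct as printed in BHI (see Section 5). We prove corrected versions for the same estimators, at the same points, and for every bandwidth that BHI allow. Beyond conditions implicit in their formulas and proofs, we add only a condition on second moments. Consistency is proved without it.

Several of our ingredients have precedents.

- Approximating a product-limit estimator by a sample mean before smoothing is the approach of Lo, Mack and Wang (1989) and, under truncation, of Gijbels and Wang (1993).
- For unit payments, the sample mean that we use is one term in the expansion of Stute and Wang (2008), who also bound remainders through their expectations.
- Equivalent kernels are standard (Fan and Gijbels 1996), and our lower-tail bound is the argument of Maurer (2003).

The root-$n$ theory for truncated data (Woodroofe 1985; Stute and Wang 2008) does not apply here, because its integrability condition fails in this model. Related actuarial work includes Engler and Lindskog (2024), on chain-ladder under growing exposure. Bladt and Christiansen (2026) use empirical processes to estimate cumulative payments on intervals where the exposure is bounded away from zero.

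Section 2 sets up the model. Sections 3 and 4 state the results for the histogram and for the density estimators, and Section 5 compares them with the original statements. The proofs are in the appendix.

## 2 Mathematical framework

A claim has an accident date $U\in[0,\mathcal U]$, a delay $T\in[0,\mathcal T]$ and a payment $Z\ge0$, where $\mathcal U\le\mathcal T$. Nonnegativity of $Z$ is also used in the proofs of BHI. Following Ware and DeMets (1976), we reverse time and put $X=\mathcal T-T$. A claim is observed if $U\le X$, which happens with probability $\rho>0$. Each observation $(X_i,U_i,Z_i)$, $i=1,\dots,n$, has the law of $(X,U,Z)$ given $U\le X$.

Let $\mathcal Q=[0,\mathcal T]\times[0,\mathcal U]$. The model assumptions of BHI are as follows.

- **[M1]** The observations are independent.
- **[M2]** Each claim is settled by a single payment.
- **[M3]** $X$ and $U$ have continuous, strictly positive densities $f_X$ on $[0,\mathcal T]$ and $f_U$ on $[0,\mathcal U]$. The vector $(X,U,Z)$ has a continuous density $g$ on $\mathcal Q\times[0,\infty)$, and $E[Z]<\infty$.
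- **[CLM1]** $X$ and $U$ are independent.
- **[CLM2]** $E[Z\mid X,U]=m_1(X)m_2(U)$ for some functions $m_1,m_2$.

These five assumptions are in force throughout. For $k=0,1,2$, put
$$
g_k(x,u)=\int_0^\infty z^k g(x,u,z)\,dz,\qquad q_k(x)=\rho^{-1}\int_0^{x\wedge\mathcal U}g_k(x,u)\,du .
$$
Conditional expectations are defined pointwise through the densities, so [CLM1] and [CLM2] read $g_0=f_Xf_U$ and $g_1=m_1m_2g_0$. For $\phi\ge0$ we have
$$
E[Z_1^k\phi(X_1)]=\int\phi\, q_k. \tag{1}
$$

The cost-weighted densities $f$ of $X$ and $\tilde f_U$ of $U$ are the marginals of the probability density $g_1/E[Z]$. We set
$$
S(s)=\int_s^{\mathcal T}f,\qquad \alpha=f/S,\qquad G(s)=\int_0^{s\wedge\mathcal U}\tilde f_U .
$$
BHI write $\tilde f^R_T$, $\tilde S^R_T$ and $\tilde\alpha^R$ for $f$, $S$ and $\alpha$. With $Y_i(s)=1\{U_i<s\le X_i\}$, all estimators are built from the payment measure and the cost-weighted exposure,
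$$
\hat N=\frac1n\sum_{i=1}^n Z_i\delta_{X_i},\qquad \hat y(s)=\frac1n\sum_{i=1}^n Z_iY_i(s).
$$
Let $y(s)=E[\hat y(s)]$. The next statement is a form of the identification in Proposition 2.1 of BHI.

**Proposition 2.1.** *On $(0,\mathcal T)$, the function $y$ is continuous and positive, and*
$$
y=\rho^{-1}E[Z]\,GS,\qquad q_1=\alpha y .
$$

**Proof.** See Appendix A.1.

**Remark 1** (Smoothness). In the notation of BHI, $y=l\gamma/\rho$, where $l(s)=E[Z_1\mid Y_1(s)=1]$ and $\gamma(s)=P(X\ge s)P(U\le s)$. Their assumption that $l$ is differentiable makes $y$ differentiable wherever $\gamma$ is, that is, at every interior point other than $\mathcal U$. Their bias formulas presuppose that $f$ is twice differentiable. We use derivatives only to expand the bias.

## 3 Chain-ladder development factors

Fix $t\in(0,\mathcal T)$. Partition $[0,\mathcal T]$ into bins of width $h$. Let $I$ be the bin containing $t$, and let $\bar t$ be its midpoint. The histogram estimator of BHI and its population version are
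$$
\hat\alpha_h=\frac{\hat N(I)}{\int_I\hat y},\qquad \alpha_h=\frac{\int_I\alpha y}{\int_I y}.
$$
For the relation of $\hat\alpha_h$ to the development factors of a triangle, see Hiabu (2017) and Section 3 of BHI. We use two assumptions.

- **[B]** $h\to0$ and $nh\to\infty$.
- **[V1]** $E[Z_1^2]<\infty$, and $q_2$ is finite and continuous at $t$.

Assumption [B] is weaker than that of BHI, who require $h\to0$ and $n^{1/4}h\to\infty$.

**Proposition 3.1.** *Assume [B], and let $f$ be finite and continuous at $t$.*

*(a) $\hat\alpha_h\to\alpha(t)$ in probability.*

*(b) Under [V1],*
$$
(nh)^{1/2}(\hat\alpha_h-\alpha_h)\to N\{0,\sigma_H^2(t)\}\quad\text{in distribution},\qquad \sigma_H^2(t)=\frac{q_2(t)}{y(t)^2}.
$$

*(c) If $f''(t)$ and $y'(t)$ exist, then $\alpha_h=\alpha(t)+B_H(t)+o(h^2)$, where*
$$
B_H(t)=\Big\{\bar t-t+\frac{h^2}{12}\frac{y'(t)}{y(t)}\Big\}\alpha'(t)+\frac12\Big\{(\bar t-t)^2+\frac{h^2}{12}\Big\}\alpha''(t).
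$$
*If also $nh^5=O(1)$, then $\alpha_h$ may be replaced by $\alpha(t)+B_H(t)$ in (b).*

**Proof.** See Appendix A.2 for (a) and (b), and Appendix A.5 for (c).

Part (a) is the consistency of chain-ladder in the sense of BHI.

**Remark 2** (Variance). Let $\alpha^R$ be the unweighted hazard of $X$. Then
$$
\sigma_H^2(t)=\rho\,\frac{E[Z_1^2\mid X_1=t]}{l(t)^2}\,\frac{\alpha^R(t)}{\gamma(t)} .
$$
In BHI, the coefficient of $\alpha^R(t)/\gamma(t)$ is $\{E[Z\mid X=t]/E[Z]\}^2$.

## 4 Local polynomial density estimation

The cost-weighted product-limit estimator is
$$
\hat S(s)=\prod_{i:\,X_i\le s}\Big\{1-\frac{Z_i}{n\hat y(X_i)}\Big\}.
$$
Let $K$ be a kernel, $K_h(s)=h^{-1}K(s/h)$ and $\mu_2=\int s^2K(s)\,ds$. Put $v(s)=1$ for degree $p=0$ and $v(s)=(1,(s-t)/h)^\top$ for degree $p=1$. Solving the normal equations of BHI gives the local constant and local linear estimators
$$
\hat f_p=v(t)^\top\hat M^{-1}\int K_h(t-s)v(s)\hat S(s)\,\hat N(ds),\qquad
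\hat M=\int K_h(t-s)v(s)v(s)^\top\hat y(s)\,ds. \tag{2}
$$
They estimate $f(t)$, which is the cost-weighted density of the delay at $\mathcal T-t$. With $M=E[\hat M]$, define
$$
w_h(s)=v(t)^\top M^{-1}v(s)K_h(t-s),\qquad f_{p,h}=\int w_hfy .
$$
We add the following assumptions.

- **[K]** $K$ is symmetric with bounded support, $\int K=1$ and $\int K^2<\infty$. If $p=1$, then $\mu_2\ne0$.
- **[V2]** $g_2$ is finite and continuous on $\mathcal Q$. Equivalently, so is $E[Z^2\mid X=x,U=u]$.

The conditions on $\int K^2$ and $\mu_2$ are implicit in BHI, whose variance contains the former and whose local linear proof divides by the latter. Assumption [V2] implies [V1].

**Proposition 4.1.** *Assume [B], [K] and [V2]. Let $t\in(0,\mathcal T)$ and $p\in\{0,1\}$.*

*(a) We have $(\hat f_p-f_{p,h})/\omega_n\to N(0,1)$ in distribution, where*
$$
\omega_n^2=\frac{\sigma^2(t)}{nh}+\kappa f(t)^2\,\frac{\log n}{n},\qquad
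\sigma^2(t)=S(t)^2\sigma_H^2(t)\int K^2,\qquad
\kappa=\frac{\rho\,g_2(0,0)}{2\{E[Z]\tilde f_U(0)\}^2}.
$$

*(b) Suppose that $f''(t)$ exists and, if $p=0$, that $y'(t)$ exists. Then $f_{p,h}=f(t)+B_p(t)+o(h^2)$, where*
$$
B_0(t)=h^2\mu_2\Big\{\frac12f''(t)+f'(t)\frac{y'(t)}{y(t)}\Big\},\qquad B_1(t)=\frac12h^2\mu_2f''(t).
$$
*If also $nh^5=O(1)$, then*
$$
(nh)^{1/2}\{\hat f_p-f(t)-B_p(t)\}\to N\{0,\sigma^2(t)\}\quad\text{in distribution}.
$$

**Proof.** See Appendices A.3 and A.4 for (a), and Appendix A.5 for (b).

The terms $B_0$ and $B_1$ are those of BHI, written in reversed time.

**Remark 3** (The logarithm). The second term of $\omega_n^2$ is negligible exactly when $h\log n\to0$. It comes from $\hat S$. Under [M3], the integral $\int f_X(x)/P(U\le x)\,dx$ diverges at zero, and Woodroofe (1985) observed that root-$n$ convergence can then fail. Lemma A.1 and (8) below show that $(n/\log n)^{1/2}\{\hat S(a)-S(a)\}\to N\{0,\kappa S(a)^2\}$ for $0<a<\mathcal T/2$. Hence the root-$n$ bound in Corollary A.2 of BHI does not hold.

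## 5 Illustration of assumptions and corrections

Let $X$ and $U$ be uniform on $[0,1]$, let $E[Z]=1$, and let the three variables be independent. If $Z$ has a continuous density on $[0,\infty)$, all model and smoothness assumptions of BHI hold, and
$$
y(s)=2s(1-s),\qquad \alpha(s)=(1-s)^{-1},\qquad q_2(s)=2sE[Z^2].
$$
The specific bandwidths chosen below all satisfy their condition.

**A first moment does not give normality.** Let $P(Z>z)=(1+2z)^{-3/2}$. Suppose that $(nh)^{1/2}(\hat\alpha_h-c_n)$ has a normal limit for some constants $c_n$. Then $c_n\to\alpha(t)$ by Proposition 3.1(a). Since $h^{-1}\int_I\hat y\to y(t)$ in probability (Appendix A.2), the sum of the variables
$$
\eta_{ni}=(nh)^{-1/2}Z_i\Big(1\{X_i\in I\}-c_n\int_IY_i\Big)
$$
has a normal limit too. For independent, identically distributed summands that tend to zero in probability, this requires $nP(|\eta_{n1}|>1)\to0$ (Kallenberg 2002, Theorem 5.15). But for large $n$ this quantity is at least $nP(X_1\in I)P\{Z>2(nh)^{1/2}\}$, which is of order $(nh)^{1/4}$. So some further moment condition is needed. We do not claim that [V1] and [V2] are the weakest possible.

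**The variance.** Here $\sigma_H^2(t)=E[Z^2]/\{2t(1-t)^2\}$ and $\sigma^2(t)=E[Z^2](2t)^{-1}\int K^2$. The three variances printed in BHI do not depend on $E[Z^2]$.

**The histogram bias.** BHI have $t-\bar t$ in place of $\bar t-t$ in the leading term, and they omit the term containing $y'$. Take $t=1/3$ and $h=2^{-k}\asymp n^{-1/5}$. Then $|\bar t-t|=h/6$, so the two centrings differ by a quantity of order $h$, while $(nh)^{1/2}h\to\infty$.

**Large bandwidths.** Take $t=1/2$ and $1/h$ odd. Then $\alpha_h=2/(1-h^2/3)$, so $\alpha_h-\alpha(t)-B_H(t)\sim2h^4/9$. For $h\asymp n^{-1/10}$ this dominates $(nh)^{-1/2}$, and the second-order expansion cannot serve as the centring. For $h=(\log n)^{-1/2}$, Proposition 4.1(a) shows that $(nh)^{1/2}(\hat f_p-c_n)$ is not tight for any constants $c_n$.

## A Proofs

The letter $C$ denotes positive constants that do not depend on $n$ and may change from line to line. We write $E[V;B]=E[V1_B]$, and $E_i$ and $P_i$ denote conditioning on $(X_i,U_i,Z_i)$. An estimator may be given any value when its denominator is singular. The proofs show that the probability of this event tends to zero.

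We use Lindeberg's theorem in the following form (van der Vaart 1998, Proposition 2.27). For each $n$, let $\xi_{n1},\dots,\xi_{nn}$ be independent copies of a random vector $\xi_n$. Suppose that
$$
E[\xi_n]\to0,\qquad E[\xi_n\xi_n^\top]\to\Sigma,\qquad E[\|\xi_n\|^2;\|\xi_n\|>\varepsilon\sqrt n]\to0\quad\text{for all }\varepsilon>0 .
$$
Then $n^{-1/2}\sum_i(\xi_{ni}-E[\xi_n])\to N(0,\Sigma)$ in distribution.

### A.1 Proof of Proposition 2.1

By [CLM1] and [CLM2], the density $g_1/E[Z]$ factorizes, so $g_1(x,u)=E[Z]f(x)\tilde f_U(u)$. Integrating $g_1/\rho$ over $\{u<s\le x\}$ gives $y=\rho^{-1}E[Z]GS$. Integrating it over $u\le x$ for fixed $x$ gives $q_1=\rho^{-1}E[Z]Gf=\alpha y$. Finally, $g_0>0$ implies $g_1>0$, so the continuous functions $G$ and $S$ are positive on $(0,\mathcal T)$. ∎

### A.2 Proof of Proposition 3.1(a) and (b)

By continuity, $\alpha_h\to\alpha(t)$ and $h^{-1}\int_Iy\to y(t)>0$. Proposition 2.1 gives $E[\hat N(I)]=\alpha_h\int_Iy$. Therefore
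$$
\hat\alpha_h-\alpha_h=\frac{D_N-\alpha_hD_y}{h^{-1}\int_Iy+D_y},\qquad
D_N=\frac{\hat N(I)-E[\hat N(I)]}{h},\qquad D_y=\frac1h\int_I(\hat y-y). \tag{3}
$$

Define $q_{k,L}$ like $q_k$, but with the $z$-integral restricted to $[0,L]$. It is continuous because $g$ is, and it increases to $q_k$ as $L\to\infty$. So if $q_k$ is finite and continuous at $t$, then
$$
\lim_{L\to\infty}\lim_{n\to\infty}h^{-1}E[Z_1^k;Z_1>L,X_1\in I]=\lim_{L\to\infty}\{q_k(t)-q_{k,L}(t)\}=0. \tag{4}
$$

(a) Bound the contribution of payments up to $L$ by its standard deviation, and that of larger payments by twice its mean. This gives
$$
E|D_y|\le Ln^{-1/2}+2E[Z_1;Z_1>L],\qquad
E|D_N|\le CL(nh)^{-1/2}+2h^{-1}E[Z_1;Z_1>L,X_1\in I].
$$
Let $n\to\infty$ and then $L\to\infty$, using (4) for $q_1=\alpha y$. Both $D_y$ and $D_N$ tend to zero in probability, and (3) gives the claim.

(b) Now $E|D_y|\le(E[Z_1^2]/n)^{1/2}$, so $(nh)^{1/2}D_y\to0$ in probability. The variable $\xi_n=h^{-1/2}Z_11\{X_1\in I\}$ has mean $O(h^{1/2})$ and second moment $h^{-1}\int_Iq_2\to q_2(t)$. Lindeberg's condition follows from (4) with $k=2$, because $nh\to\infty$. Hence $(nh)^{1/2}D_N\to N\{0,q_2(t)\}$, and (3) gives the claim. ∎

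### A.3 Estimation of the weighted survival function

Assume [V2] and fix $b\in(0,\mathcal T)$. By Dini's theorem,
$$
\tau(L)=\max_{(x,u)\in\mathcal Q}\int_L^\infty z^2g(x,u,z)\,dz\ \downarrow\ 0\qquad(L\to\infty).
$$
Thus $g_1$ is the uniform limit of the continuous functions $\int_0^Lzg\,dz$. It follows that $g_0$, $g_1$, $g_2$, $f$ and $\tilde f_U$ are continuous and positive on their compact domains. With Proposition 2.1 we obtain, for $0<x\le b$ and $k=0,1,2$,
$$
q_k(x)\le Cx,\qquad y(x)\ge x/C,\qquad E[Z_1^2Y_1(x)]\le Cx. \tag{5}
$$
We also obtain $xq_2(x)/y(x)^2\to2\kappa>0$ as $x\downarrow0$.

Consider the sample mean
$$
A_n(s)=\frac1n\sum_{i=1}^n\frac{Z_i1\{X_i\le s\}}{y(X_i)} .
$$
By (1) and Proposition 2.1, its expectation is $A(s)=\int_0^s\alpha=-\log S(s)$.

**Lemma A.1.** *Under [V2], $E\big[\sup_{s\le b}|\hat S(s)-e^{-A_n(s)}|\big]\le Cn^{-1/2}$.*

**Proof.** Let $n\ge2$, $R_i=\sum_{j\ne i}Z_jY_j(X_i)$ and $r_i=ny(X_i)$. Almost surely $n\hat y(X_i)=R_i+Z_i>0$. For numbers in $[0,1]$ we have $|\prod a_i-\prod a_i'|\le\sum|a_i-a_i'|$. The supremum is therefore at most $\sum_{i:X_i\le b}\delta_i$, where
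$$
\delta_i=\Big|\frac{R_i}{R_i+Z_i}-e^{-Z_i/r_i}\Big|
\le1\{R_i<r_i/8\}+\frac{8Z_i|R_i-r_i|}{r_i^2}+\Big(\frac{Z_i}{r_i}\Big)^{3/2}. \tag{6}
$$
To check (6), insert $r_i/(r_i+Z_i)$ between the two terms. The first difference is at most one and equals $Z_i|R_i-r_i|/\{(R_i+Z_i)(r_i+Z_i)\}$. For the second, use
$$
0\le\frac1{1+z}-e^{-z}\le\frac{z^2}{1+z}\le z^{3/2}\qquad(z\ge0).
$$

Condition on observation $i$, with $X_i=x\in(0,b]$. Then $R_i$ is a sum of $n-1$ independent copies of $V=Z_1Y_1(x)\ge0$, and $E[V]=y(x)$. By (5) there is a $\lambda>0$, not depending on $x$, with $\lambda E[V^2]\le y(x)$. Hence
$$
E_i[(R_i-r_i)^2]=(n-1)\operatorname{Var}(V)+y(x)^2\le nE[V^2]\le r_i/\lambda .
$$
Next, $e^{-z}\le1-z+z^2/2$ for $z\ge0$ gives $E[e^{-\lambda V}]\le e^{-\lambda y(x)/2}$. Since $n-1\ge n/2$, Markov's inequality yields
$$
P_i(R_i<r_i/8)\le e^{\lambda r_i/8}e^{-\lambda r_i/4}\le Cr_i^{-3/2}.
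$$
So each term on the right of (6) has conditional mean at most $C(1+Z_i^2)r_i^{-3/2}$. By (1) and (5),
$$
E\Big[\sum_{i:X_i\le b}\delta_i\Big]\le Cn\int_0^b(nx)^{-3/2}\,x\,dx\le Cn^{-1/2}.\qquad∎
$$

### A.4 Proof of Proposition 4.1(a)

Put $a=t/2$ and fix $b\in(t,\mathcal T)$. Take $n$ so large that $n^{-1/2}<a$ and $K_h(t-\cdot)$ is supported in $(a,b)$.

*Step 1: deterministic weights.* Since $y$ is continuous and $K$ is symmetric, $M$ tends to $y(t)$ if $p=0$ and to $y(t)\operatorname{diag}(1,\mu_2)$ if $p=1$. Both limits are invertible. Thus, uniformly in $s$,
$$
w_h(s)=\{y(t)^{-1}+o(1)\}K_h(t-s).
$$
In particular, $\int|w_h|=O(1)$ and $f_{p,h}\to f(t)$.

The bound $E|\hat y(s)-y(s)|\le Cn^{-1/2}$ gives $\hat M-M=O_p(n^{-1/2})$, and hence $\hat M^{-1}-M^{-1}=O_p(n^{-1/2})$. The integral against $\hat N$ in (2) is $O_p(1)$, because $0\le\hat S\le1$ and $E\int|K_h(t-s)|\,\hat N(ds)=O(1)$. Replacing first $\hat M$ by $M$, and then $\hat S$ by $e^{-A_n}$ using Lemma A.1, we get
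$$
\hat f_p=\int w_he^{-A_n}\,d\hat N+O_p(n^{-1/2}).
$$

*Step 2: two sample means.* Let $\Delta=A_n-A$. For $s\in[a,b]$, both $A_n(s)$ and $A_n(a)+A(s)-A(a)$ are nonnegative, so
$$
|e^{-A_n(s)}-e^{-\Delta(a)}S(s)|\le|\Delta(s)-\Delta(a)|.
$$
The difference $\Delta(s)-\Delta(a)$ is the centred average of the variables $Z_j1\{a<X_j\le s\}/y(X_j)$, which are at most $CZ_j$. Condition on observation $i$ and take $s=X_i\in[a,b]$. The terms with $j\ne i$ remain independent and centred with bounded variance, and the $i$th is at most $C(1+Z_i)$ in absolute value. Hence $E_i|\Delta(X_i)-\Delta(a)|\le C(1+Z_i)n^{-1/2}$, and
$$
E\int|w_h(s)|\,|\Delta(s)-\Delta(a)|\,\hat N(ds)\le Cn^{-1/2}\int|w_h|(q_1+q_2)=O(n^{-1/2}).
$$
We conclude that
$$
\hat f_p=e^{-\Delta(a)}J_n+O_p(n^{-1/2}),\qquad J_n=\int w_hS\,d\hat N. \tag{7}
$$
Here $J_n$ is a sample mean with expectation $\int w_hS\alpha y=f_{p,h}$.

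*Step 3: Lindeberg's theorem.* Let $\xi_n=Z_1(\phi_1(X_1),\phi_2(X_1))^\top$, where
$$
\phi_1=h^{1/2}w_hS,\qquad \phi_2(x)=\frac{1\{n^{-1/2}<x\le a\}}{(\log n)^{1/2}\,y(x)}.
$$
The coordinates have means $O(h^{1/2})$ and $O\{(\log n)^{-1/2}\}$. Their second moments are
$$
h\int w_h^2S^2q_2\to\sigma^2(t),\qquad \frac1{\log n}\int_{n^{-1/2}}^a\frac{q_2}{y^2}\to\kappa .
$$
The supports of $\phi_1$ and $\phi_2$ are disjoint. So the mixed moment vanishes, and Lindeberg's condition can be checked for each coordinate separately. For coordinate $j$, the Lindeberg term is at most
$$
\rho^{-1}\int_{\{\phi_j\ne0\}}\phi_j(x)^2\,\tau\Big(\frac{\varepsilon\sqrt n}{|\phi_j(x)|}\Big)\,x\,dx .
$$
For $j=1$ this is at most $C\int_{\{K\neq0\}} K(u)^2\,\tau\{\varepsilon\sqrt{nh}/(C|K(u)|)\}\,du$, which tends to zero by dominated convergence. For $j=2$, (5) gives $|\phi_2|\le C(n/\log n)^{1/2}$ and $\int\phi_2(x)^2x\,dx\le C$. The term is then at most $C\tau(\varepsilon\sqrt{\log n}/C)\to0$.

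The contribution of $(0,n^{-1/2}]$ to $\Delta(a)$ has absolute mean at most $2A(n^{-1/2})=O(n^{-1/2})$. Lindeberg's theorem therefore gives
$$
\Big((nh)^{1/2}(J_n-f_{p,h}),\ (n/\log n)^{1/2}\Delta(a)\Big)\to N\{0,\operatorname{diag}(\sigma^2(t),\kappa)\}. \tag{8}
$$
In particular, $J_n\to f(t)$ in probability and $\Delta(a)=O_p(\omega_n)=o_p(1)$. Since $n^{-1/2}=o(\omega_n)$, (7) becomes
$$
\hat f_p-f_{p,h}=(J_n-f_{p,h})-f(t)\Delta(a)+o_p(\omega_n).
$$
After division by $\omega_n$, the leading part is the inner product of a deterministic unit vector with the standardized version of (8). Every subsequence has a further subsequence along which these unit vectors converge, and along it the limit law is $N(0,1)$. ∎

### A.5 Proof of Propositions 3.1(c) and 4.1(b)

For the histogram, put $w_h=1_I/\int_Iy$, so that $\alpha_h=\int w_h\alpha y$. In all three cases, $\int w_hy=1$, $\int|w_h|y=O(1)$, and $w_h$ is supported within $O(h)$ of $t$. For the kernel estimators the first property follows from $\int w_hv^\top y=v(t)^\top M^{-1}M=v(t)^\top$.

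For $\psi=\alpha$ or $\psi=f$, Taylor's formula gives
$$
\int w_h\psi y=\psi(t)+d_1\psi'(t)+\tfrac12d_2\psi''(t)+o(h^2),\qquad d_j=\int(s-t)^jw_h(s)y(s)\,ds .
$$
Continuity of $y$ determines $d_2$ up to $o(h^2)$. In the local linear case, $d_1=0$ by the identity for $\int w_hv^\top y$. In the other two cases we insert $y(s)=y(t)+y'(t)(s-t)+o(h)$. For the histogram we first write $d_1=\bar t-t+\int_I(s-\bar t)y(s)\,ds/\int_Iy$. Up to $o(h^2)$, the results are:

| Estimator | $d_1$ | $d_2$ |
|---|---|---|
| Histogram | $\bar t-t+h^2y'(t)/\{12y(t)\}$ | $(\bar t-t)^2+h^2/12$ |
| Local constant | $h^2\mu_2\,y'(t)/y(t)$ | $h^2\mu_2$ |
| Local linear | $0$ | $h^2\mu_2$ |

These give $B_H$, $B_0$ and $B_1$. If $nh^5=O(1)$, then $(nh)^{1/2}o(h^2)\to0$ and $nh\,\omega_n^2\to\sigma^2(t)$. The final assertions of both propositions follow. ∎

## References

Bischofberger, S. M., Hiabu, M. and Isakson, A. (2019). Continuous chain-ladder with paid data. arXiv:1904.01199. Numbering refers to the version dated February 2020.

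Bladt, M. and Christiansen, M. (2026). Payment process estimation in aggregated insurance models. arXiv:2606.31970.

Engler, N. and Lindskog, F. (2024). Mack's estimator motivated by large exposure asymptotics in a compound Poisson setting. *ASTIN Bulletin* 54, 310–326.

Fan, J. and Gijbels, I. (1996). *Local Polynomial Modelling and Its Applications*. Chapman and Hall, London.

Gijbels, I. and Wang, J.-L. (1993). Strong representations of the survival function estimator for truncated and censored data with applications. *Journal of Multivariate Analysis* 47, 210–229.

Hiabu, M. (2017). On the relationship between classical chain ladder and granular reserving. *Scandinavian Actuarial Journal* 2017, 708–729.

Hiabu, M., Mammen, E., Martínez-Miranda, M. D. and Nielsen, J. P. (2016). In-sample forecasting with local linear survival densities. *Biometrika* 103, 843–859.

Kallenberg, O. (2002). *Foundations of Modern Probability*, 2nd edn. Springer, New York.

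Lo, S. H., Mack, Y. P. and Wang, J.-L. (1989). Density and hazard rate estimation for censored data via strong representation of the Kaplan–Meier estimator. *Probability Theory and Related Fields* 80, 461–473.

Mack, T. (1993). Distribution-free calculation of the standard error of chain ladder reserve estimates. *ASTIN Bulletin* 23, 213–225.

Martínez-Miranda, M. D., Nielsen, J. P., Sperlich, S. and Verrall, R. J. (2013). Continuous chain ladder: reformulating and generalising a classical insurance problem. *Expert Systems with Applications* 40, 5588–5603.

Maurer, A. (2003). A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics* 4(1), Article 15.

Stute, W. and Wang, J.-L. (2008). The central limit theorem under random truncation. *Bernoulli* 14, 604–622.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

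Ware, J. H. and DeMets, D. L. (1976). Reanalysis of some baboon descent data. *Biometrics* 32, 459–463.

Woodroofe, M. (1985). Estimating a distribution function with truncated data. *The Annals of Statistics* 13, 163–177.
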